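# Slipping traveling waves in kicked feedforward chains of excitable FitzHugh–Nagumo neurons

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article asks which spike trains can travel unchanged down a feedforward chain of excitable FitzHugh–Nagumo cells coupled by kicks. We work in an explicit parameter range in which the rest state is a node; it contains the values simulated by Ambrosio and Mintchev. The answer depends on the *slip*, the number of places by which the pattern of intervals shifts along the train from one cell to the next. Periodic waves of full-size spikes with slip zero are evenly spaced. In particular, the "three beats and a pause" wave suggested by those simulations does not exist. Unevenly spaced waves of slip one, however, exist throughout the range. For each speed in an explicit interval and small timescale ratio $\varepsilon$, we classify the slip-one waves whose spikes do not graze the threshold. They correspond bijectively to two-sided binary sequences, in which a 1 marks a spike delayed by a canard. We also find the sharp spacing of the 1s, of order $1/\varepsilon$, beyond which these waves are exponentially stable on every finite chain. Stability uniform in the length of the chain is not claimed.

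## 1 Introduction

The propagation of an impulse through an excitable medium depends on the time elapsed since the previous impulse. The kinematic theory of Miller and Rinzel [10] and of Elphick, Meron, Rinzel and Spiegel [4] turns this into a dichotomy for widely spaced impulses. Oscillatory recovery allows many stable trains, whereas monotone recovery allows only one for each speed. Recent simulations of an excitable lattice likewise show uneven trains becoming even as they propagate [12].

Ambrosio and Mintchev [1] introduced a chain $\{S_j\}_{j\ge1}$ in which such questions can be studied exactly. Between kicks, each cell obeys

$$\varepsilon u'=f(u)-v,\qquad v'=u-c,\qquad f(u)=3u-u^3. \tag{1}$$

A *kick* replaces $v$ by $v-A$. A *spike* is a crossing of the half-line $\{u=0,\ v<0\}$. Each spike of $S_j$ kicks $S_{j+1}$, and $S_1$ receives a prescribed train of kicks. The authors construct evenly spaced traveling waves of long period and observe that the chain simplifies complex rhythms. In their last simulation, $S_3$ and $S_4$ appear to carry the same pattern of three beats and a pause. They suggest that this is an uneven traveling wave, although recovery is monotone at their parameter values.

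We ask: *which spike trains are traveling waves of this chain?* The suggested wave turns out not to exist. Nevertheless there are uncountably many others, because in a discrete chain the pattern need not stay attached to the spikes that carry it.

Several earlier works are close in spirit. Waves in forced chains of oscillators were constructed in [6]. Chaotic sets of waves occur in chains of bistable maps [5], where the symbols come from bistability. Klinshov et al. found "jittering" trains with two interval lengths, for oscillators with steep phase response under delayed feedback [7] and in feedforward rings [8]. Interval patterns that drift relative to the pulses are known in models of cardiac alternans [3]. The use of canards to generate symbolic dynamics comes from the forced van der Pol equation [2]. The contribution here is a rigidity theorem, a classification and a stability threshold for the planar excitable cells (1), in the regime of monotone recovery.

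### 1.1 Notation and definitions

Throughout, we assume

$$-\tfrac54\le c<-1,\quad 0<A\le1,\quad 0<\varepsilon\le\min\{\tfrac1{10},\tfrac14f'(c)^2\},\quad\text{and a kick from rest produces a spike.}\tag{H}$$

The bound $4\varepsilon\le f'(c)^2$ says that the rest state $(c,f(c))$ is a node. If $2+f(c)<A\le 1$ and $c$ is in the stated range, then (H) holds for all small $\varepsilon$.

It also holds for the values used in [1],

$$\varepsilon=0.1,\qquad c=-1.2,\qquad A=1.\tag{2}$$

Indeed, $f(u)+2=(u+1)^2(2-u)$, so $\varepsilon u'\ge2(u+1)^2+0.4$ while $u\le0$ and $v\le-2.4$. Starting from $(-1.2,-2.872)$, the cell therefore reaches $u=0$ within time $\varepsilon\pi/\sqrt{0.8}<0.36$, during which $v$ rises by less than $0.44$.

A **wave** with **lag** $\beta$ is a solution $\psi:\mathbb R\to\mathbb R^2$ of one kicked cell whose kick times $t_n\to\pm\infty$ and spike times $s_n$ satisfy

$$t_n<s_n<t_{n+1},\qquad s_n=t_{n-k}+\beta\qquad(n\in\mathbb Z)$$

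for some integer $k$, called the **slip**. Then $\varphi_j(t)=\psi(t-j\beta)$ is a traveling wave of the chain in the sense of [1], with speed $1/\beta$. By Lemma 1(b) below, every periodic traveling wave with spikes has this form, provided no cell is kicked at the instant it spikes.

We write $\Delta_n=t_n-t_{n-1}$ for the *intervals*, $D_n=s_n-t_n$ for the *latencies*, and $w_n=v(s_n)<0$ for the *heights*. By definition,

$$\Delta_{n-k}-\Delta_n=D_n-D_{n-1}.\tag{3}$$

Slip zero means $D_n=\beta$, and slip one means $\Delta_n+D_n=\beta$.

A wave is *uniform* if $\Delta_n$ is constant. A spike is *full* if $u$ goes on to reach $1$. A wave is *recovering* if every kick arrives while the cell is in
$$\mathcal W=\{u<c,\ v<f(u)\}.$$
We shall see that waves with full spikes are recovering.

### 1.2 Plan for the paper

Section 2 summarizes the results. Section 3 derives an exact relation between consecutive spikes. Section 4 contains the results valid under (H) alone. Section 5 treats small $\varepsilon$, and Section 6 lists open questions.

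## 2 Main results

### 2.1 The whole range (H)

Every periodic recovering wave of slip zero is uniform (Theorem 3). For the values (2), no periodic recovering wave of any slip has the pattern of three beats and a pause reported in [1] (Corollary 4).

The restriction on the slip is essential. There is always a continuum of nonuniform recovering waves of slip one, with two spikes per period (Theorem 5). In these examples, one of the two spikes barely crosses the threshold.

### 2.2 Small $\varepsilon$

A kick that arrives when the cell has only just recovered triggers a canard, which delays the spike by a time of order one. The delay lengthens the interval before that spike and shortens the interval after it. The next cell therefore meets the short interval one place later in the train.

This mechanism sustains arbitrary patterns. Fix a lag in an explicit interval $(\alpha_*,\alpha_*+L)$ and let $\varepsilon$ be small. Every binary sequence is then realized by exactly one slip-one wave with heights bounded away from $0$ (Theorem 7). All its spikes are full, and its long and short intervals differ by an amount of order one. For $c=-1.2$ and $A=1$, the interval of lags is approximately $(6.72,\,9.45)$.

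There is an explicit $M_*>0$ with the following property for small $\varepsilon$ (Theorem 8). The wave is stable on every finite chain if its canards are at least $M/\varepsilon$ spikes apart with $M>M_*$. It is linearly unstable if they are at most $M/\varepsilon$ apart with $M<M_*$. Thus uncountably many aperiodic waves are stable in the finite-chain sense used in [1, 6].

## 3 The relation between consecutive spikes

Put $x=c-u$. We will use

$$f(u)-f(c)=|f'(c)|x+3|c|x^2+x^3,\qquad |f'(c)|\ge2\sqrt\varepsilon.\tag{4}$$

Let $\Omega=\{u\le c,\ v\ge f(c)+\sqrt\varepsilon\,x\}$.

**Lemma 1.** *Under (H), the flow of (1) has the following properties.*

*(a) In $\{u<c\}$, each line $v=h+\sqrt\varepsilon x$ with $h\le f(c)$ is crossed only upward. The set $\Omega$ is forward invariant.*

*(b) If $u'\le0$ at some instant and $u'>0$ at a later one, the orbit lies in $\Omega$ from the later instant on. Hence at most one spike occurs between consecutive kicks, and $u'>0$ from the kick to that spike.*

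*(c) The orbit of $(0,w)$, $w\le0$, moves right until it meets the nullcline $v=f(u)$. It then moves left (the downstroke) until it meets the nullcline again at some $u_{\min}<c$. Finally it tends to rest inside $\mathcal W$, along a graph $v=\Gamma(u;w)$, $u_{\min}<u<c$. This recovery arc is strictly increasing in $w$.*

*(d) A kick on the downstroke at a point with $u\le c$ sends the cell into $\Omega$. A wave whose spikes are all full is recovering.*

*Proof.* (a) On such a line, (4) gives, for $x>0$,
$$(v-\sqrt\varepsilon x)'=-x+\frac{f(u)-v}{\sqrt\varepsilon}>\frac{f(c)-h}{\sqrt\varepsilon}\ge0 .$$
On the remaining edge $\{u=c,\ v>f(c)\}$ of $\Omega$, we have $u'<0$.

(b) Where $u'=0$ we have $\varepsilon u''=c-u$. At the last zero of $u'$ before an instant with $u'>0$, it follows that $u\le c$ and $v=f(u)$. This point belongs to $\Omega$ by (4). The consequences follow because no spike occurs in $\Omega$.

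(c) While $u\ge0$, we have $v'\ge|c|$ and $f(u)\le2$, so the orbit meets the nullcline. Afterwards $u'<0$ and $v'>0$ for as long as $u>c$, and the orbit reaches $u=c$ with $v>0$. Then $v$ decreases until the nullcline is met again. From there on the orbit lies in $\Omega$, and $u'$ cannot vanish again in $\{u<c\}$. It therefore tends monotonically to rest. Since orbits do not cross, the loop issued from a lower point $(0,w)$ lies outside the loop issued from a higher one on each of the three arcs. This gives the monotonicity of $\Gamma$.

(d) On the part of the downstroke with $u\le c$, put $b=v-f(u)\ge0$. There $|f'(u)|=3(-1-u)(1-u)\ge6x$, so
$$v'=-x,\qquad b'=-x-|f'(u)|b/\varepsilon\le-x(1+6b/\varepsilon).$$
If $v$ falls to $0$, then $b\le2$ at that moment. Consequently
$$v\ge-\frac\varepsilon6\log\Big(1+\frac{12}\varepsilon\Big)>-0.08 .$$
Thus $B=v-f(c)\ge1.7$, and $B\ge3x^2$ by (4). It follows that $B-A-\sqrt\varepsilon x\ge B-1-\sqrt{B/30}>0$, which proves the first claim.

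By (b), a kick can produce a spike only if it arrives at $u<0$ and leaves $u'>0$. After a full spike, the downstroke has $v\ge2$ for $c\le u\le 1$. A kick at $c<u<0$ then leaves $v\ge1>f(u)$, so that $u'<0$. Hence only kicks received in $\mathcal W$ can produce the next spike. ∎

Let $w_{\rm rest}$ be the height of the spike produced from rest.

**Lemma 2.** *Let $w\le0$. If $w_{\rm rest}<w'\le0$, there is exactly one point of the recovery arc $\Gamma(\cdot;w)$ at which a kick sends the cell on to $(0,w')$. If $w'\le w_{\rm rest}$, there is none.*

*Let $Y(w,w')$ be the time from $(0,w)$ to this point, and $D(w,w')$ the time from the kick to $(0,w')$. Both functions are smooth, including at $w=0$ and $w'=0$. Moreover:*

- *$Y$ is strictly decreasing in $w'$ and tends to $\infty$ as $w'\downarrow w_{\rm rest}$;*
- *$D$ is strictly decreasing in $w$ and strictly increasing in $w'$.*

*Proof.* By Lemma 1(b), the backward orbit of $(0,w')$ has $u'>0$ and avoids $\Omega$. It is a graph $v=V(u;w')$ over all $u\le0$. Otherwise it would approach either a regular point of the nullcline, where $u'=0$, or the sink, which is impossible in backward time. The function $V$ is strictly increasing in $w'$, and $V(c;w_{\rm rest})=f(c)-A$.

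We seek the zeros of $E(u)=\Gamma(u;w)-A-V(u;w')$. By Lemma 1(d), $E(u_{\min})>0$. Wherever $E>-A$,
$$E'=-\varepsilon x\Big(\frac1{f-\Gamma}-\frac1{f-V}\Big)<0 .$$
So $E$ has at most one zero $\kappa=\kappa(w,w')$. It has one exactly when $E(c^-)=V(c;w_{\rm rest})-V(c;w')<0$.

The zero $\kappa$ increases with $w$, decreases with $w'$, and tends to $c$ as $w'\downarrow w_{\rm rest}$. This gives the claims on $Y$. Those on $D$ follow from
$$D(w,w')=\int_\kappa^0\frac{\varepsilon\,du}{f(u)-V(u;w')}.$$

Finally, let $\Phi_t$ be the flow and $X$ the vector field of (1). The pair $(Y,D)$ solves
$$\Phi_Y(0,w)-(0,A)=\Phi_{-D}(0,w').$$
Let $X^-$ and $X^+=X^-+(A/\varepsilon,0)$ be the values of $X$ just before and after the kick. Writing $[\cdot,\cdot]$ for the determinant, the Jacobian of this equation is
$$Q=[X^-,X^+]=A(c-\kappa)/\varepsilon>0 .$$
The implicit function theorem gives smoothness. ∎

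Differentiating the equation for $(Y,D)$ yields

$$X^-\partial_1Y+X^+\partial_1D=-\zeta,\qquad X^-\partial_2Y+X^+\partial_2D=\tilde\zeta .\tag{5}$$

Here $\zeta$ and $\tilde\zeta$ are the images of the vector $(0,1)$ under the derivatives of $\Phi_Y$ at $(0,w)$ and of $\Phi_{-D}$ at $(0,w')$.

A solution whose kicks all arrive in $\mathcal W$ and all produce spikes is now determined, up to time translation, by its heights $w_n\in(w_{\rm rest},0)$:

$$D_n=D(w_{n-1},w_n),\qquad \Delta_n=D_{n-1}+Y(w_{n-1},w_n).\tag{6}$$

Conversely, any such sequence of heights defines a solution through (6).

## 4 Rigidity at slip zero and existence at slip one

**Theorem 3.** *Under (H), the heights of a recovering wave of slip zero form a monotone sequence. If the wave is periodic, it is uniform.*

*Proof.* We have $D(w_{n-1},w_n)=\beta$ for all $n$. If $w_{n-1}<w_n$, Lemma 2 gives
$$D(w_n,w_n)<D(w_{n-1},w_n)=D(w_n,w_{n+1}),$$
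and so $w_n<w_{n+1}$. The same argument applies with $>$ or $=$ in place of $<$. A periodic monotone sequence is constant, and then so is $\Delta_n$, by (6). ∎

**Corollary 4.** *Take the values (2). No periodic recovering wave with $N\ge2$ intervals per period has one interval exceeding each of the other $N-1$ by $5$ or more.*

The pattern reported in [1] for forcing period $4.2$ has intervals close to $(8.4,\,8.4,\,16.8)$. It is therefore not that of a traveling wave with full spikes.

*Proof.* **A bound on the latency.** Consider an arc $V$ leading to a spike. It increases on $[c,0]$ and satisfies $V(-1)<-2$, so $V<-2$ on $[c,-1]$. By Lemma 1(a), it lies below the line $v=-2+\sqrt\varepsilon x$ for $u\le c$.

Let $u_M(v)\in[-1,1]$ denote the middle branch of the nullcline. We bound the time spent on five portions of the arc.

| Portion | Inequality | Time at most |
|---|---|---|
| $u\le-1.2$ | $\varepsilon u'\ge0.128+3.6x^2$, by (4) | $0.24$ |
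| $-1.2\le u\le-1.1$ | $\varepsilon u'\ge3(u+1)^2$ | $0.17$ |
| $u\ge-1.1,\ v\le-2.05$ | $\varepsilon u'\ge2(u+1)^2+0.05$ | $1$ |
| $u\ge-1.1,\ -2.05\le v\le-2$ | $v'\ge0.1$ | $0.5$ |
| $u\ge-1.1,\ v>-2$ | $v'\ge u_M(v)-c$ | $2.74$ |

The last entry comes from $\int_{-1}^0f'(u)\,(u-c)^{-1}du=5.1-1.32\log6$. Hence $0<D_n<5$.

**Conclusion.** Let $\Delta_n$ be the long interval. If $k\not\equiv0\pmod N$, then (3) gives $5\le\Delta_n-\Delta_{n-k}=D_{n-1}-D_n<5$, a contradiction. If $k\equiv0\pmod N$, then (3) shows that the latency is constant. Taking this constant as the lag gives a wave of slip zero, which is uniform by Theorem 3. ∎

**Theorem 5.** *Under (H), there is a continuum of nonuniform periodic recovering waves of slip one with two spikes per period.*

*Proof.* Suppose the heights alternate between $w_1$ and $w_2<w_1$. By (6),
$$\Delta_n+D_n=D_1+D_2+Y(w_{n-1},w_n).$$
We therefore obtain a wave of slip one whenever $w_2$ is a zero of
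$$F(w)=Y(w_1,w)-Y(w,w_1).$$

At the origin, $(0,1)=X(0,0)/|c|$. For $w=w'=0$ this gives $\zeta=X^-/|c|$ and $\tilde\zeta=X^+/|c|$. Then (5) yields $\partial_1Y(0,0)=-1/|c|$ and $\partial_2Y(0,0)=0$.

It follows that, for every $w_1<0$ close to $0$, we have $F(w_1)=0$ and $F'(w_1)>0$. Thus $F<0$ just to the left of $w_1$. On the other hand, $F(w)\to+\infty$ as $w\downarrow w_{\rm rest}$. So $F$ has a zero $w_2\in(w_{\rm rest},w_1)$.

By Lemma 2, $D(w_2,w_1)>D(w_1,w_2)$. The two latencies differ, and hence so do the two intervals. Distinct values of $w_1$ give distinct waves. ∎

## 5 Waves coded by binary sequences

In this section $c\in[-\frac54,-1)$ and $A\in(2+f(c),1]$ are fixed, and $o(1)$ refers to $\varepsilon\to0$.

### The limit case $\varepsilon=0$

Let $u_L\le u_M\le u_R$ be the branches of $f(u)=v$, and put $w_\infty=f(c)-A<-2$. Define

$$a(w)=\int_w^2\frac{dv}{u_R-c},\qquad y(w)=\int_{\min(w,-2)+A}^{2}\frac{dv}{c-u_L},\qquad d(w)=\int_{-2}^{\max(w,-2)}\frac{dv}{u_M-c},$$

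where $y$ requires $w>w_\infty$. These are the times spent on the right branch after a spike of height $w$, on the left branch before it, and on the canard leading to it.

Set $g=y+d$ and $r=a+d$. In the limit, the slip-one condition becomes $g(w_n)+r(w_{n-1})=\beta$. Put

$$\alpha_*=g(-2)+r(-2),\qquad L=d(0),\qquad \gamma=\beta-\alpha_*,$$

and assume $0<\gamma<L$.

The function $G=g-g(-2)$ decreases from $\infty$ to $0$ on $(w_\infty,-2]$, and increases from $0$ to $L$ on $[-2,0)$. Let $W_0$ and $W_1$ be the corresponding inverse branches, and put $\rho_i=r\circ W_i-r(-2)$. Then $\rho_i(0)=0$, and $\rho_i'$ is the value of $r'/g'$ at $W_i$. Explicitly,

$$\frac{r'}{g'}=\mu(w):=\frac{c-u_L(w+A)}{u_R(w)-c}<\frac13\quad(w<-2),\qquad \frac{r'}{g'}=1-\frac{u_M(w)-c}{u_R(w)-c}\quad(w>-2).$$

In both cases $0<\rho_i'\le q:=3/(2-c)<1$.

Writing $w_n=W_{\sigma_n}(z_n)$ with $\sigma_n\in\{0,1\}$, the limit equation reads

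$$z_n=\gamma-\rho_{\sigma_{n-1}}(z_{n-1}).\tag{7}$$

Choose $z_+\in(\gamma,L)$ with $qz_+<\gamma$, and put $z_-=(\gamma-qz_+)/2$ and $Z=[z_-,z_+]$. Both maps $\gamma-\rho_i$ are contractions sending $Z$ into $[2z_-,\gamma]$, which lies in the interior of $Z$.

### The case $\varepsilon>0$ (small)

We use the classical description of planar slow–fast orbits [11, 9]. Suppose a singular orbit consists of finitely many fast jumps and attracting slow arcs without equilibria, and leaves these arcs only at generic folds. Then the true orbits converge to it, and their transit times converge to its slow transit times. The convergence is locally uniform in the initial point.

For $w>-2$, define
$$I(w)=\int_{-2}^{w}\frac{f'(u_M(v))}{u_M(v)-c}\,dv>0 .$$

**Lemma 6.** *As $\varepsilon\to0$,*
$$Y(w,w')\to a(w)+y(w'),\qquad D(w,w')\to d(w')$$
*uniformly on compact subsets of $(-\infty,0)\times(w_\infty,0)$. The convergence is in $C^1$ on compact subsets that avoid $w'=-2$. Moreover $\partial_2Y<0$, and $\varepsilon\log|\partial_2Y|\to-I(w')$ locally uniformly for $w'>-2$.*

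*Proof.* **Uniform convergence.** The forward orbit of $(0,w)$ jumps to the right branch, climbs to the fold $(1,2)$, jumps to the left branch and descends it.

If $w'<-2$, the backward orbit of $(0,w')$ is horizontal in the limit. If $w'>-2$, it jumps to the middle branch, which attracts in backward time. It then descends to $(-1,-2)$ and leaves along $v=-2$. This fold is generic because $c\ne-1$.

It follows that $w_{\rm rest}\to w_\infty$ and $\kappa\to\kappa_0=u_L(\min(w',-2)+A)<c$. The stated limits follow for $w'\neq-2$. They extend uniformly across $w'=-2$, because $Y$ and $D$ are monotone in $w'$ and the limits are continuous.

**The variational equation.** Along the orbit of $(0,w)$, let $\zeta(t)$ solve the variational equation with $\zeta(0)=(0,1)$. Liouville's formula gives

$$\omega:=[X,\zeta]=u'\zeta_2-(u-c)\zeta_1=\frac{|w|}\varepsilon\exp\Big(\frac1\varepsilon\int_0^tf'(u)\,ds\Big).\tag{8}$$

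Consider either the forward orbit, with landing point $u_*=u_R(w)$, or the backward orbit when $w>-2$, with $u_*=u_M(w)$. We claim that at the kick point, for some $\lambda>0$,

$$\zeta=\Big(\frac1{u_*-c}+o(1)\Big)X+O(e^{-\lambda/\varepsilon}).\tag{9}$$

While $u>c$, the quotient $\theta=\zeta_2/(u-c)$ satisfies $\theta'=-\omega/(u-c)^2$ and $\theta(0)=1/|c|$. Fix a small $\delta>0$. Until $u$ comes within $\delta$ of $u_*$, the problem is a regular perturbation in the time $t/\varepsilon$. There $\omega/u'\to1$, so $\theta=1/(u-c)+o(1)$.

At the end of this stage, $\omega=O(\delta/\varepsilon)$. It then decays at a rate of order $1/\varepsilon$ until a fixed small time $|t|=t_*$, and this changes $\theta$ by $O(\delta)$. Letting $\varepsilon\to0$ and then $\delta\to0$, we find $\theta\to1/(u_*-c)$ at $|t|=t_*$. At that time, $\zeta-\theta X=(-\omega/(u-c),0)$ is exponentially small.

From $|t|=t_*$ to the kick point, the integral in (8) stays below a negative constant, since it does so on the singular orbit. Thus $\omega$ remains exponentially small. Write $\zeta=\tau X+\omega X^\perp/|X|^2$. Substitution in the variational equation gives
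$$|\tau'|\le4\,\|\nabla X\|\,|\omega|/|X|^2.$$
Here $\|\nabla X\|=O(1/\varepsilon)$, and $|X|$ is bounded below because the orbit stays away from the rest state. So $\tau$ changes by an exponentially small amount, which proves (9).

**The derivatives.** By (5) and (9), $\partial_1Y\to-1/(u_R(w)-c)=a'(w)$ and $\partial_1D\to0$. By (5) and (8),

$$\partial_2Y=-\frac{|w'|}{A(c-\kappa)}\exp\Big(-\frac1\varepsilon\int f'(u)\,dt\Big),\qquad \partial_2D=\frac{[X^-,\tilde\zeta]}{Q},$$

where the integral runs from the kick to the spike.

If $w'>-2$, this integral tends to $I(w')$, so $\partial_2Y\to0=y'(w')$ at the stated rate. Also, (9) gives $\partial_2D\to1/(u_M(w')-c)=d'(w')$.

If $w'<-2$, the exponential tends to
$$\exp\Big(-\int_{\kappa_0}^0\frac{f'(u)\,du}{f(u)-w'}\Big)=\frac{A}{|w'|},$$
so $\partial_2Y\to-1/(c-\kappa_0)=y'(w')$. In this case $\tilde\zeta=O(1)$ by regular perturbation, and $\varepsilon X^-\to0$. Hence $\partial_2D\to0=d'(w')$. ∎

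**Theorem 7.** *Let $\beta\in(\alpha_*,\alpha_*+L)$ and $0<\eta\le|W_1(z_+)|$, and let $\varepsilon$ be sufficiently small. For every $\sigma\in\{0,1\}^{\mathbb Z}$, there is exactly one wave of slip one and lag $\beta$ with $t_0=0$ such that, for all $n$,*
$$w_n\le-\eta,\qquad\text{and}\qquad w_n>-2\iff\sigma_n=1 .$$
*Its spikes are full. Uniformly in $\sigma$ and $n$,*
$$\Delta_n=\beta-o(1)\ \text{ if }\sigma_n=0,\qquad \Delta_n\le\beta-z_-+o(1)\ \text{ if }\sigma_n=1 .$$
*The wave is periodic exactly when $\sigma$ is periodic, and uniform exactly when $\sigma$ is constant.*

*Proof.* **Existence.** By (6), the slip-one condition is

$$Y(w_{n-1},w_n)+D(w_{n-1},w_n)+D(w_{n-2},w_{n-1})=\beta.\tag{10}$$

Substitute $w_n=W_{\sigma_n}(z_n)$ with $z_n\in Z$. Then (10) becomes

$$z_n=\gamma-\rho_{\sigma_{n-1}}(z_{n-1})+e_n(z_{n-2},z_{n-1},z_n).\tag{11}$$

Each $e_n$ is one of eight functions on $Z^3$, and these tend to $0$ in $C^1$ by Lemma 6. For small $\varepsilon$, independently of $\sigma$, the right side of (11) maps $Z^{\mathbb Z}$ into itself and is a contraction in the supremum norm. Its unique fixed point defines a wave with $w_n\le-\eta$.

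Since $\Delta_n=\beta-D_n$ and $D_n=\sigma_nz_n+o(1)$, the estimates on the intervals follow. They show that the intervals determine $\sigma$. Conversely, by uniqueness, shifting $\sigma$ shifts the sequence $z$. This proves the last assertion.

**Uniqueness.** Consider any wave of slip one and lag $\beta$ with all $w_n\le-\eta$. For small $\varepsilon$, the orbit of $(0,-\eta)$ reaches $u=1$, and hence so do all lower orbits. The spikes are thus full, and the wave is recovering. In particular (10) holds, and $w_n>w_{\rm rest}=w_\infty+o(1)$.

Choose $w^\flat\in(w_\infty,-2)$ with $y(w^\flat)>\beta$. By Lemma 6, $Y(w_{n-1},w^\flat)>\beta$ for small $\varepsilon$. Since $Y(w_{n-1},w_n)<\beta$, monotonicity gives $w_n>w^\flat$.

The heights therefore lie in the fixed compact set $[w^\flat,-\eta]$. By Lemma 6, the numbers $z_n=G(w_n)\ge0$ satisfy (7) up to a uniform $o(1)$. As $\rho_i\ge0$, we get $z_n\le\gamma+o(1)\le z_+$ for all $n$. It follows in turn that $z_n\ge\gamma-qz_+-o(1)\ge z_-$. Thus $z\in Z^{\mathbb Z}$, and $z$ is the fixed point found above. ∎

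### Stability

Drive $S_1$ with the kick train of a wave. Perturb the states of $S_1,\dots,S_J$ at an instant when none of them spikes or is kicked. We call the wave *stable on finite chains* if, for every $J$, sufficiently small perturbations leave the spike times and heights of these cells close to those of the wave, with errors that decay exponentially in time.

Let $\bar z\in Z$ solve $\bar z+\rho_0(\bar z)=\gamma$, and put

$$\bar I=I(W_1(\bar z)),\qquad\bar\mu=\mu(W_0(\bar z)),\qquad M_*=\frac{\bar I}{\log(1/\bar\mu)} .$$

**Theorem 8.** *Fix $M>0$. For sufficiently small $\varepsilon$, the waves of Theorem 7 have the following properties.*

*(a) If $M>M_*$ and any two 1s of $\sigma$ are at least $M/\varepsilon$ places apart, the wave is stable on finite chains.*

*(b) If $M<M_*$ and every run of 0s in $\sigma$ is shorter than $M/\varepsilon$, the linearized dynamics of $S_1$ has an exponentially growing solution.*

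*Proof.* **Linearization.** A single cell obeys
$$t_n=s_{n-1}+Y(w_{n-1},w_n),\qquad s_n=t_n+D(w_{n-1},w_n).$$
Hold the kick times fixed, and let $\xi_n$ be the variation of $w_n$. Eliminating the variation of $s_n$ gives

$$h_{n+1}\xi_{n+1}=R_n\xi_n+\partial_1D(w_{n-1},w_n)\,\xi_{n-1},$$

where
$$h_n=-\partial_2Y(w_{n-1},w_n)>0,\qquad R_n=\partial_2D(w_{n-1},w_n)+\partial_1Y(w_n,w_{n+1}).$$
For fixed $\varepsilon$, the pair $(\xi_n,\xi_{n+1})$ and the variation of $(s_n,w_n)$ determine each other, with bounds uniform in $n$.

By Lemma 6, $R_n=r'(w_n)+o(1)$ is bounded and bounded away from $0$, and $h_n$ is bounded above. Hence $m_n=|R_n|/h_{n+1}\ge m_0>0$, with $m_0$ independent of $\varepsilon$. Also, $\nu=\sup_n|\partial_1D(w_{n-1},w_n)/R_n|$ is $o(1)$. The recursion gives

$$|\xi_{n+1}|+\nu|\xi_n|\le(m_n+\nu)\big(|\xi_n|+\nu|\xi_{n-1}|\big).$$

It also preserves the cone $|\xi_{n-1}|\le(2/m_0)|\xi_n|$, in which $|\xi_{n+1}|\ge m_n(1-2\nu/m_0)|\xi_n|$.

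Growth is therefore governed from above and below by products of factors $m_n(1+o(1))$. In such a product we may replace $m_n$ by $\mu_n=|R_n|/h_n$, at the cost of a single factor depending only on $\varepsilon$. By Lemma 6,

$$\mu_n=\mu(w_n)+o(1)\ \text{ if }\sigma_n=0,\qquad \varepsilon\log\mu_n=I(w_n)+o(1)\ \text{ if }\sigma_n=1 .$$

**Counting blocks.** Split $\sigma$ into blocks, each consisting of a run of $\ell\ge0$ zeros followed by a 1. By (11), an index $n$ preceded by $i$ zeros has $|z_n-\bar z|\le q^iz_++o(1)$.

Given $\delta>0$, choose $\ell_0$ with $q^{\ell_0}z_+<\delta$. For small $\varepsilon$, a block with $\ell\ge\ell_0$ contributes

$$\frac{\bar I+O(\delta)}{\varepsilon}-\ell\,\big(\log(1/\bar\mu)+O(\delta)\big)+O(\ell_0)$$

to the logarithm of the product. A block with $\ell<\ell_0$ contributes at least $I(W_1(z_-))/(2\varepsilon)$.

In case (b), take $\delta$ small. Every block then contributes at least a positive multiple of $1/\varepsilon$ and has length $O(1/\varepsilon)$. So nonzero solutions in the cone grow exponentially.

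In case (a), again with $\delta$ small, every block contributes at most $-\lambda(\ell+1)$ for some $\lambda>0$. Each zero contributes less than $-\log2$, and any interval of indices contains at most one 1 outside its complete blocks. After decreasing $\lambda$ if necessary, the linear evolution from index $n_1$ to index $n_2$ is therefore bounded by $C_\varepsilon e^{-\lambda(n_2-n_1)}$.

**The nonlinear chain.** Since $\partial_2Y\ne0$, the map $(s_{n-1},w_{n-1},t_n)\mapsto(s_n,w_n)$ is smooth near the wave. It commutes with time translation, and along the wave $(t_n-s_{n-1},w_{n-1})$ stays in a compact subset of its domain. For fixed $\varepsilon$, its second derivatives are therefore bounded on neighborhoods of uniform size.

The error $p_n$ in $(s_n,w_n)$ thus satisfies the linear recursion up to a term $O(|p_{n-1}|^2+|\chi_n|)$, where $\chi_n$ is the error in $t_n$. Fix $0<\lambda'<\lambda$. Suppose that $|p_0|\le\delta'$ and $|\chi_n|\le\delta'e^{-\lambda'n}$, with $\delta'$ small. Variation of constants and induction on $n$ give $|p_n|\le C\delta'e^{-\lambda'n}$.

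For $S_1$ we have $\chi_n=0$. For $S_{j+1}$, the $\chi_n$ are the errors in the spike times of $S_j$. The error at each cell's first spike after the perturbation is small by transversality. Induction on $j\le J$ completes the proof. ∎

**Remark 9.** The constants in Theorem 8(a) depend on $\varepsilon$ and $J$. At a canard spike, the sensitivity $\partial s_n/\partial t_n=1+\partial_2D/\partial_2Y$ has modulus $e^{(I(w_n)+o(1))/\varepsilon}$. One should therefore expect long transients and very small basins of attraction in long chains. The theorem is compatible with the filtering of typical inputs observed in [1].

## 6 Conclusion / future work

In the range (H), monotone recovery forces a periodic wave of full spikes to be evenly spaced when its pattern stays attached to its spikes. It does not do so when the pattern slips. For small $\varepsilon$, the same chain carries a wave for every binary sequence, and those with sufficiently sparse canards are stable on every finite chain.

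Three questions remain open. The first is to classify the waves of slip $k\ge2$. The second is whether the full binary family persists at $\varepsilon=0.1$, where our existence result for uneven waves is Theorem 5. The third is whether any uneven periodic wave can be stable uniformly in the length of the chain.
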